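\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\That}{\widehat{\mathcal{T}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ts}{\theta^*}
\newcommand{\en}[1]{\|#1\|_{\e}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{span}}}
\newcommand{\defn}{\vcentcolon=}

\begin{document}

\begin{center}
{\bf\LARGE Stochastic approximation with quasi-contractive\\[4pt]
operators: A short proof of the sandwich bound}

\vspace*{0.25in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wainwright (2019) proved a two-sided bound, in the order induced by a cone, on the error of stochastic approximation with monotone quasi-contractive operators. We prove the same bound, with the same constants, by one short induction. The bound says that the error lies in a ball centered at the averaged noise. Once this center is subtracted, each step requires only the triangle inequality and a single use of quasi-contractivity. In particular, the monotonicity hypothesis can be dropped. The subtraction is a known device; what we remove from earlier arguments is the evaluation of the operator at auxiliary points. We also show that the bound is attained, and that monotonicity, when available, yields a sharper one.
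\end{abstract}

\section{Introduction}

Stochastic approximation (SA) computes a fixed point of an operator from noisy evaluations, by moving a fraction of the way toward each new observation. A central example is $Q$-learning~\cite{WatDay92}, whose convergence has long been understood through the contractivity of the Bellman operator~\cite{Tsi94,JaaJorSin94,BerTsi96}. This contractivity holds in the $\ell_\infty$-norm. The square of that norm is not smooth, so the finite-time arguments familiar from stochastic optimization do not apply directly.

Wainwright~\cite{Wai19} addressed this difficulty with a deterministic ``sandwich'' theorem, which is the main result of his paper and the source of its guarantees for $Q$-learning. For operators that are monotone and quasi-contractive with respect to a cone, the theorem brackets the error between two explicit sequences. It is proved there by two inductions, each of which uses monotonicity to carry one side of the bracket through the operator.

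Our aim is to give a simpler proof. An order interval is a ball in the associated gauge norm, so the two sides of the sandwich amount to a single bound on the distance between the error and the averaged noise. These two sequences are driven by the same noise, which therefore cancels from their difference. What remains is exactly the quantity that quasi-contractivity controls.

The cancellation is not new. It appears explicitly in Bravo and Cominetti~\cite{BraCom24}, and Chandak~\cite{Cha26} used it to give the shortest argument known to us for the special case of a fixed global contraction. Both papers go on to compare the operator at the iterate with the operator at a shifted iterate, which requires a Lipschitz condition that the sandwich theorem does not assume. We observe that this comparison can be omitted. The resulting proof is shorter, and it covers the whole theorem.

Section~\ref{SecGeneral} contains the theorem and its proof, followed by two corollaries, a comparison with the earlier arguments, and an example of equality. Section~\ref{SecQ} illustrates the result on $Q$-learning, and Section~\ref{SecDisc} closes with a discussion. Routine facts about gauges and the calculation for $Q$-learning are given in the appendices.

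\section{A general sandwich result}
\label{SecGeneral}

We fix notation in Section~\ref{SecSetup}, following~\cite{Wai19}, and prove the theorem in Section~\ref{SecMain}.

\subsection{Background and set-up}
\label{SecSetup}

Let $\V \neq \{0\}$ be a real topological vector space, ordered by a closed, convex, pointed cone $\K$, so that $v \preceq w$ means $w - v \in \K$. An interior point $\e$ of $\K$ defines the gauge norm $\en{v} \defn \inf\{s > 0 \mid -s\e \preceq v \preceq s\e\}$. Its closed balls are order intervals: for every $s \geq 0$,
\begin{align}
\label{EqnBall}
\en{v} \leq s \quad \iff \quad -s\e \preceq v \preceq s\e .
\end{align}
This standard fact is verified in Appendix~\ref{AppGauge}.\footnote{Closedness is left implicit in~\cite{Wai19}, and we use it only to obtain~\eqref{EqnBall}. No generality is lost, since the case $k=1$ of the sandwich already asserts the nontrivial direction of~\eqref{EqnBall}.} The non-negative orthant with the all-ones vector gives the $\ell_\infty$-norm, and the positive semidefinite cone with the identity matrix gives the spectral norm.

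Given operators $\Hop_k : \V \to \V$, arbitrary errors $E_k \in \V$, stepsizes $\lambda_k$ and a starting point $\theta_1$, the SA iterates are
\begin{align}
\label{EqnSA}
\theta_{k+1} = (1-\lambda_k)\theta_k + \lambda_k \big\{ \Hop_k(\theta_k) + E_k \big\}, \qquad k \geq 1.
\end{align}
The operators are \emph{quasi-contractive} at a target $\ts \in \V$, with coefficients $\nu_k \in (0,1)$, if
\begin{align}
\label{EqnQuasi}
\en{\Hop_k(\theta) - \Hop_k(\ts)} \leq \nu_k \en{\theta - \ts} \qquad \text{for all $\theta \in \V$.}
\end{align}
They need not fix $\ts$. They are \emph{monotone} if $\theta \preceq \theta'$ implies $\Hop_k(\theta) \preceq \Hop_k(\theta')$.

The bound is expressed through the effective noise $W_k \defn \Hop_k(\ts) - \ts + E_k$, its running average $P_k$, and two scalar sequences:
\begin{subequations}
\begin{align}
\label{EqnP}
P_{k+1} & \defn (1-\lambda_k) P_k + \lambda_k W_k, & P_1 & \defn 0, \\
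\label{EqnB}
b_{k+1} & \defn \big(1 - (1-\nu_k)\lambda_k\big) b_k, & b_1 & \defn \en{\theta_1 - \ts}, \\
\label{EqnA}
a_{k+1} & \defn \big(1 - (1-\nu_k)\lambda_k\big) a_k + \nu_k \lambda_k \en{P_k}, & a_1 & \defn 0.
\end{align}
\end{subequations}
The defining display in~\cite{Wai19} misprints the coefficient $\nu_k\lambda_k$ in~\eqref{EqnA} as $\gamma\lambda_{k+1}$, in our indexing. Our form is the one used there in the proof of the lower bound and in the corollaries. Section~\ref{SecSharp} shows that no smaller coefficient is valid.

\subsection{The theorem and its corollaries}
\label{SecMain}

The following is Theorem~1 of~\cite{Wai19}, with the monotonicity hypothesis deleted.

\begin{theorem}
\label{ThmMain}
Suppose that the operators $\Hop_k$ satisfy condition~\eqref{EqnQuasi}. For any stepsizes $\lambda_k \in [0,1]$, any errors $E_k$, and every $k \geq 1$, the iterates~\eqref{EqnSA} obey
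\begin{align}
\label{EqnSandwich}
P_k - (a_k + b_k)\e \; \preceq \; \theta_k - \ts \; \preceq \; P_k + (a_k + b_k)\e .
\end{align}
\end{theorem}

\begin{proof}
Put $Z_k \defn \theta_k - \ts - P_k$ and $\rho_k \defn a_k + b_k$. By~\eqref{EqnBall}, the claim is that $\en{Z_k} \leq \rho_k$, and this holds with equality for $k = 1$. Subtracting $\ts$ and the recursion~\eqref{EqnP} from the update~\eqref{EqnSA} gives
\begin{align}
\label{EqnCancel}
Z_{k+1} = (1-\lambda_k) Z_k + \lambda_k \big\{ \Hop_k(\theta_k) - \Hop_k(\ts) \big\}.
\end{align}
If $\en{Z_k} \leq \rho_k$, then $\en{\theta_k - \ts} \leq \rho_k + \en{P_k}$, and so~\eqref{EqnQuasi} yields
\begin{align}
\label{EqnStep}
\en{Z_{k+1}} \leq (1-\lambda_k)\rho_k + \lambda_k \nu_k \big( \rho_k + \en{P_k} \big) = \rho_{k+1},
\end{align}
where the equality is the sum of~\eqref{EqnB} and~\eqref{EqnA}.
\end{proof}

In particular, $\en{\theta_k - \ts} \leq a_k + b_k + \en{P_k}$. This is the only consequence of the sandwich used in the rest of~\cite{Wai19}. We record it for the rescaled linear stepsize of that paper.

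\begin{corollary}[Linear stepsizes]
\label{CorLinear}
Suppose that~\eqref{EqnQuasi} holds with $\nu_k = \nu$ for all $k$, and let $\lambda_k = \frac{1}{1 + (1-\nu)k}$. Then for all $k \geq 1$,
\begin{align}
\label{EqnLinear}
\en{\theta_{k+1} - \ts} \leq \lambda_k \Big\{ \en{\theta_1 - \ts} + \nu \sum_{\ell=1}^k \en{P_\ell} \Big\} + \en{P_{k+1}} .
\end{align}
\end{corollary}

\begin{proof}
With $\lambda_0 \defn 1$, we have $1 - (1-\nu)\lambda_k = \lambda_k/\lambda_{k-1}$. Hence $\rho_{k+1}/\lambda_k = \rho_k/\lambda_{k-1} + \nu \en{P_k}$, and telescoping identifies $\rho_{k+1}$ with the first term on the right of~\eqref{EqnLinear}.
\end{proof}

Although Theorem~\ref{ThmMain} does not need monotonicity, this property allows the two sides of the sandwich to be decoupled. Define the one-sided gauges
\begin{align*}
\tau_\pm(v) \defn \inf \{ s > 0 \mid \pm v \preceq s \e \}, \qquad \text{so that} \quad \en{v} = \max\{\tau_+(v), \tau_-(v)\}.
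\end{align*}
For the orthant and the all-ones vector, these are the $\ell_\infty$-norms of the positive and negative parts of $v$. Let $\rho_k^\pm$ be the value of $a_k + b_k$ when $\en{\cdot}$ is replaced by $\tau_\pm$ in~\eqref{EqnB} and~\eqref{EqnA}. Then $\rho_k^\pm \leq \rho_k$.

\begin{corollary}[One-sided bounds for monotone operators]
\label{CorOneSided}
If the operators in Theorem~\ref{ThmMain} are also monotone, then for all $k \geq 1$,
\begin{align*}
P_k - \rho_k^- \e \; \preceq \; \theta_k - \ts \; \preceq \; P_k + \rho_k^+ \e .
\end{align*}
\end{corollary}

\begin{proof}
Given $\theta$, put $s = \tau_+(\theta - \ts)$, so that $\theta \preceq \ts + s\e$. Monotonicity, followed by~\eqref{EqnQuasi} and~\eqref{EqnBall}, gives
\begin{align*}
\Hop_k(\theta) - \Hop_k(\ts) \preceq \Hop_k(\ts + s\e) - \Hop_k(\ts) \preceq \nu_k s \e .
\end{align*}
Thus~\eqref{EqnQuasi} holds with $\tau_+$ in place of the norm. The induction in Theorem~\ref{ThmMain} uses only subadditivity and positive homogeneity of the norm, and $\tau_+$ has both properties (Appendix~\ref{AppGauge}). Hence $\tau_+(Z_k) \leq \rho_k^+$, which is the upper bound. Replacing $(\K, \e)$ by $(-\K, -\e)$ gives the lower bound.
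\end{proof}

The link between monotonicity and one-sided gauges is familiar from the theory of Shapley operators~\cite[\S 3.3]{GauVig12}. For $Q$-learning, the two signs of the error have been analyzed separately by Lee~\cite{Lee26}.

\subsection{Comparison to past work}
\label{SecPast}

Separating an averaged noise process from the iterates goes back at least to the asymptotic analyses of Tsitsiklis~\cite{Tsi94} and Jaakkola et al.~\cite{JaaJorSin94}; see also~\cite[Ch.~4]{BerTsi96}. It is also known that finite-time bounds do not require monotonicity. Qu and Wierman~\cite{QuWie20} point this out for weighted $\ell_\infty$-norms, and Chen et al.~\cite{CheMagShaSha20} treat general norms by smoothing. Those results make probabilistic assumptions on the noise. The two pathwise arguments below are the ones directly comparable to ours.

\paragraph{The order argument.}
At each step, the proof in~\cite[App.~A]{Wai19} uses monotonicity to replace $\theta_k$ inside $\Hop_k$ by the endpoint $\ts + P_k + \rho_k \e$. It then passes from the order to the norm, applies~\eqref{EqnQuasi} at that endpoint, and returns to the order. A second induction treats the other endpoint. Our proof applies~\eqref{EqnQuasi} at $\theta_k$ itself. This removes the endpoints, the second induction, and every use of the order within the inductive step.

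\paragraph{The shifted-iterate argument.}
For a fixed operator $\Hop$ with fixed point $\ts$, identity~\eqref{EqnCancel} is the reduction of Bravo and Cominetti~\cite[\S 2.1]{BraCom24}. They view $z_k = \theta_k - P_k$ as an inexact fixed-point iteration with perturbation $\Hop(\theta_k) - \Hop(z_k)$. Chandak~\cite[App.~A.1]{Cha26} follows this route for a global $\nu$-contraction on $\R^d$, using the two estimates
\begin{align}
\label{EqnDetour}
\|\Hop(\theta_k) - \Hop(z_k)\| \leq \nu \|P_k\| \qquad \text{and} \qquad \|\Hop(z_k) - \Hop(\ts)\| \leq \nu \|z_k - \ts\| .
\end{align}
In that special case, his calculation contains the recursion behind~\eqref{EqnStep}, on the way to a drift inequality for the squared norm. Our saving over it is one step: we neither form the inexact iteration nor estimate its perturbation. That step is also what prevents the argument from proving Theorem~\ref{ThmMain}, since the first estimate in~\eqref{EqnDetour} can fail under the hypotheses of~\cite{Wai19}.

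\begin{example}[Rounding toward zero]
On $\R$, the map $\Hop(\theta) = \nu \operatorname{sign}(\theta) \lfloor |\theta| \rfloor$ is monotone, and it is quasi-contractive at $\ts = 0$ with coefficient $\nu$. Take $\theta_1 = 1$, $E_1 = 1-\nu$ and $\lambda_1 \in (0,1)$. Then $\theta_2 = 1$ and $P_2 = \lambda_1(1-\nu) \in (0,1)$. It follows that $\Hop(\theta_2) - \Hop(z_2) = \nu$, however small $P_2$ may be. \hfill $\clubsuit$
\end{example}

Table~\ref{TabCompare} summarizes the three arguments.

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
\toprule
 & Order argument~\cite{Wai19} & Shifted iterate~\cite{Cha26} & This paper \\
\midrule
Inductions & two & one & one \\
Auxiliary evaluation points & $\ts + P_k \pm \rho_k \e$ & $\theta_k - P_k$ & none \\
Operator inequalities per step & four & two & one \\
Hypothesis beyond~\eqref{EqnQuasi} & monotonicity & global contraction & none \\
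\bottomrule
\end{tabular}
\caption{What each argument uses in order to bound $\theta_k - \ts - P_k$.}
\label{TabCompare}
\end{table}

\subsection{Sharpness of the bound}
\label{SecSharp}

The inequality~\eqref{EqnStep} can be an equality at every step. Fix stepsizes in $(0,1)$, a number $b_1 \geq 0$, and non-negative numbers $p_1 = 0, p_2, p_3, \ldots$, and set
\begin{align*}
\Hop_k(\theta) = \ts + \nu_k(\theta - \ts), \qquad \theta_1 = \ts + b_1 \e, \qquad E_k = \frac{p_{k+1} - (1-\lambda_k)p_k}{\lambda_k} \, \e .
\end{align*}
These operators are monotone and satisfy~\eqref{EqnQuasi}. We have $P_k = p_k \e$ and $\en{P_k} = p_k$, and induction using~\eqref{EqnCancel} gives $Z_k = \rho_k \e$. Thus the upper bound in~\eqref{EqnSandwich} is attained for all $k$. Reversing the signs of $\theta_1 - \ts$ and of the errors attains the lower bound.

This example also settles the misprint noted in Section~\ref{SecSetup}. Suppose that $\nu_k \lambda_k$ in~\eqref{EqnA} is replaced by some coefficient $c_k$. Take $b_1 = 0$, and let $p_m = 1$ for one index $m \geq 2$, with all other $p_k$ zero. The modified sandwich at time $m+1$ then requires $c_m \geq \nu_m \lambda_m$. Conversely, if these inequalities hold for all $m \geq 2$, the modified $a_k$ dominate ours, because $c_1$ multiplies $\en{P_1} = 0$. Every valid choice of coefficients is therefore covered by Theorem~\ref{ThmMain}.

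\section{Application to $Q$-learning}
\label{SecQ}

For completeness, we show how the theorem leads to an error bound for $Q$-learning. The route is that of~\cite[\S 3]{Wai19}, and we claim no new rate.

\subsection{Background and set-up}

Consider a Markov decision process with a finite number $D$ of state-action pairs $(x,u)$, a reward function $r$, and a discount factor $\gamma \in (0,1)$. In each round $k$, independently of the other rounds, we draw a successor state $x_k(x,u)$ from the transition law of every pair. These samples define the operator
\begin{align*}
\That_k(\theta)(x,u) \defn r(x,u) + \gamma \max_{u'} \theta\big(x_k(x,u), u'\big)
\end{align*}
on $\R^D$. The optimal $Q$-function $\ts$ is the unique solution of $\Exs[\That_k(\ts)] = \ts$. Synchronous $Q$-learning is the recursion~\eqref{EqnSA} with $\Hop_k = \That_k$, $E_k = 0$, and a deterministic starting point.

Each $\That_k$ satisfies~\eqref{EqnQuasi} in the $\ell_\infty$-norm with $\nu_k = \gamma$. The vectors $W_k = \That_k(\ts) - \ts$ are i.i.d.\ with mean zero. Their entries are bounded in absolute value by $\spn{\ts} \defn \max \ts - \min \ts$, and we write $\sigma^2$ for the largest variance of an entry.

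\subsection{A non-asymptotic guarantee}

\begin{corollary}[$Q$-learning with linear stepsizes]
\label{CorQ}
Let $\lambda_k = \frac{1}{1 + (1-\gamma)k}$ and $L = \log(2D)$. Then for all $k \geq 1$,
\begin{align*}
\Exs \|\theta_{k+1} - \ts\|_\infty \leq \lambda_k \|\theta_1 - \ts\|_\infty + \frac{1}{1-\gamma} \Big\{ \sigma \sqrt{8 L \lambda_k} + \tfrac{1}{3} \spn{\ts} L \lambda_k \big(1 + \log \tfrac{1}{\lambda_k}\big) \Big\}.
\end{align*}
\end{corollary}

\noindent The proof is in Appendix~\ref{AppQ}. This is the estimate derived in~\cite[App.~B.2]{Wai19}, with explicit constants. Its lower-order term contains a product of two logarithms, as in that derivation. The statement of Corollary~3 in~\cite{Wai19} displays their sum, a form that we do not claim.

\section{Discussion}
\label{SecDisc}

We have shown that the sandwich theorem follows from one identity and one inequality, with the cone serving only to restate a norm bound as an order relation. The estimate $\|\theta_k - \ts - P_k\| \leq a_k + b_k$ therefore holds for any seminorm on any real vector space. It also requires~\eqref{EqnQuasi} only at the iterates actually visited.

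The shorter proof does not improve the worst-case dependence on $1/(1-\gamma)$ in the bounds for $Q$-learning. By Section~\ref{SecSharp}, the radius $a_k + b_k$ is the smallest that can be computed from the stepsizes, the coefficients $\nu_k$, the norm of the initial error, and the norms $\en{P_\ell}$. A smaller radius must draw on more information, such as the direction of the noise. Corollary~\ref{CorOneSided} is a simple instance, and it would be interesting to know how much further a deterministic argument of this length can go.

\appendix

\section{Standard facts about gauges}
\label{AppGauge}

For $v \in \V$, let $S(v) \defn \{ s \geq 0 \mid s\e - v \in \K \}$. This set is non-empty because $\e$ is interior to $\K$, and closed because $\K$ is closed. Since $\e \in \K$, it contains every number above any of its members. Hence $S(v) = [\tau_+(v), \infty)$. In other words, for $s \geq 0$, we have $\tau_+(v) \leq s$ if and only if $v \preceq s\e$.

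The relations $S(v) + S(w) \subseteq S(v+w)$, $S(cv) = cS(v)$ for $c > 0$, and $0 \in S(0)$ show that $\tau_+$ is subadditive and positively homogeneous. Since $\en{v} = \max\{\tau_+(v), \tau_+(-v)\}$, the gauge inherits both properties and satisfies~\eqref{EqnBall}.

\section{Proof of Corollary~\ref{CorQ}}
\label{AppQ}

We use the maximal form of Bernstein's inequality~\cite[Thm.~2.10 and Cor.~2.6]{BouLugMas13}. Suppose that each of $S_1, \ldots, S_D$ has variance at most $v$, and is a sum of independent mean-zero variables bounded in absolute value by $M$. Then $\Exs \max_i |S_i| \leq \sqrt{2vL} + ML/3$, where $L = \log(2D)$.

Unrolling~\eqref{EqnP} gives $P_{j+1} = \sum_{\ell=1}^j w_\ell W_\ell$ with weights $w_\ell = \lambda_\ell \prod_{i=\ell+1}^j (1-\lambda_i)$. The weights sum to $1 - \prod_{i=1}^j (1-\lambda_i) \leq 1$. Each is at most $\lambda_j$, because $1 - \lambda_i \leq 1 - (1-\gamma)\lambda_i = \lambda_i/\lambda_{i-1}$. Thus $\sum_\ell w_\ell^2 \leq \lambda_j$, and Bernstein's inequality yields
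\begin{align}
\label{EqnNoise}
\Exs \|P_{j+1}\|_\infty \leq \sigma \sqrt{2L\lambda_j} + \tfrac{1}{3} \spn{\ts} L \lambda_j \qquad \text{for all $j \geq 1$.}
\end{align}
Comparison with integrals over $[0,k]$ shows that
\begin{align*}
\sum_{j=1}^{k-1} \sqrt{\lambda_j} \leq \frac{2}{(1-\gamma)\sqrt{\lambda_k}} \qquad \text{and} \qquad \sum_{j=1}^{k-1} \lambda_j \leq \frac{\log(1/\lambda_k)}{1-\gamma}.
\end{align*}
Take expectations in~\eqref{EqnLinear}, recall that $P_1 = 0$, and insert~\eqref{EqnNoise}. The expected error is then at most
\begin{align*}
\lambda_k \|\theta_1 - \ts\|_\infty + \Big(1 + \frac{2\gamma}{1-\gamma}\Big) \sigma \sqrt{2L\lambda_k} + \Big(1 + \frac{\gamma \log(1/\lambda_k)}{1-\gamma}\Big) \frac{\spn{\ts} L \lambda_k}{3}.
\end{align*}
The two factors in parentheses are at most $\frac{2}{1-\gamma}$ and $\frac{1 + \log(1/\lambda_k)}{1-\gamma}$ respectively, which proves the corollary. \qed

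\end{document}
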